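# Exact Conditions for Output Feedback Stabilization and Near-Optimal Control of Analytic Affine Systems with a Stabilizable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based optimal controllers are usually designed under conditions that make the linearized plant detectable. This paper determines what is needed without such conditions. For a real-analytic control-affine system with a stabilizable linearization, the origin can be made locally asymptotically stable by a continuous, finite-dimensional, time-invariant output feedback if and only if two conditions hold. The first is zero-state detectability. The second is a degree condition on the constant input-output pairs that the plant can sustain. No observability is assumed. If the controller may be periodic in time, the first condition alone is necessary and sufficient. For an input-constrained problem whose value function has a locally Lipschitz gradient and whose optimal policy is stabilizing, one further condition is necessary and sufficient for suitably initialized stabilizers to approach the optimal cost on compact sets, with noise-free measurements. The results are existence theorems for a known model.

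## I. Introduction

Model-based reinforcement learning produces policies that are functions of the state, so it must be paired with an estimator when only an output is measured. Ogri, Mahmud, Bell, and Kamalapurkar [1] pair an input-constrained critic with an observer whose gains solve a linear matrix inequality (LMI), with the aim of allowing an arbitrary output matrix. Such an observer converges exponentially, which requires a detectable linearization, and [1] closes by noting that rank deficiency can make the LMI infeasible. In that event it is unclear whether the method or the plant is at fault. A linear plant can be stabilized by output feedback exactly when it is stabilizable and detectable. This paper develops a nonlinear counterpart of that statement for time-invariant differential equation controllers, the class used in [1].

Nonlinear separation principles are well established for plants that are observable under every input [2], [3]. Without that hypothesis, the general results use other kinds of controllers. Sontag [4] characterizes regulation by abstract controllers, with no requirement of continuity or finite dimension. Coron [5] constructs time-periodic stabilizers under small-time reachability and observability assumptions. Shim and Teel [6] obtain practical stability with sampled-data controllers. The hybrid designs in [7], [8] give asymptotic stability when the plant is observable at the target.

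When the target is unobservable, time-invariant designs are known for particular classes of plants [9], [10], and the natural conditions are known to be insufficient. A degree argument shows that $\dot x=u$, $y=x^2$ has no continuous time-invariant stabilizer [5], and related obstructions appear in [10]. No necessary and sufficient condition appears to have been available.

The main difficulty is that a time-invariant controller has no clock with which to schedule probing. In this paper, probing is generated by a small, nowhere differentiable function of the available signals, so that any motion of those signals makes the input informative. A topological condition rules out the remaining case, in which nothing visible moves. The construction draws on universal inputs [11], on the idea of perturbing a feedback to restore observability [5], [12], on input integrators and output differentiation [2], and on norm estimators [13].

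Three contributions are made, all for analytic plants with a stabilizable linearization.

1. A continuous time-invariant local stabilizer exists if and only if the plant is zero-state detectable and satisfies a degree condition. A periodic one exists if and only if the plant is zero-state detectable (Theorem 2).
2. For zero-state detectable plants, the degree condition is automatic when no unobservable eigenvalue lies on the imaginary axis, and it is a connectedness test when there is one input (Proposition 1). It reveals an obstruction that the equilibria alone do not show (Section VII).
3. Under a regularity assumption on the value function, the plants for which such stabilizers can approach the optimal state feedback cost are characterized (Theorem 3).

Section II formulates the problem and Section III develops the estimator. Section IV introduces the two conditions and proves their necessity. The controller is designed in Section V and analyzed in Section VI. Examples are given in Section VII and conclusions in Section VIII.

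## II. Problem Formulation

The plant is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^q$. The linear measurement model of [1] is the case $h(x)=Cx$.

**Assumption 1.** The functions $f,g,h$ are real analytic near the origin, $f(0)=0$, $h(0)=0$, and the pair $A:=Df(0)$, $B:=g(0)$ is stabilizable.

Nothing is assumed about $C:=Dh(0)$. The controllers have the form
$$\dot\eta=G(\eta,y),\qquad u=k(\eta,y),\qquad \eta\in\mathbb R^l,\tag{2}$$
where $G$ and $k$ are continuous and vanish at $(\eta,y)=0$. Solutions need not be unique, and stability statements refer to all of them.

The controller is a *stabilizer* if $(x,\eta)=0$ is locally asymptotically stable. A *periodic stabilizer* is defined in the same way, with $G$ and $k$ also depending continuously and periodically on time. A constraint $|u_i|\le\bar\lambda$ does not affect this local problem, since $k$ can be clipped.

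The first objective is to determine when a stabilizer exists. The second is to determine when stabilizers can nearly minimize the cost used in [1],
$$J=\int_0^\infty \big(Q(x)+U(u)\big)dt,\qquad U(u)=2\int_0^u\big(\bar\lambda\tanh^{-1}(v/\bar\lambda)\big)^{\mathrm T}R\,dv,\tag{3}$$
subject to $|u_i|\le\bar\lambda$. Here $Q$ is continuous and positive definite, and $R$ is diagonal and positive definite.

Two states are *indistinguishable*, written $x\sim x'$, if $h$ and all its iterated Lie derivatives along $f$ and the columns of $g$ agree at them. For analytic plants, indistinguishable states remain indistinguishable under a common input, and any other pair is separated in arbitrarily short time by some piecewise constant input [14].

A *past* of a differential equation is a solution on $(-\infty,0]$, and $\|\cdot\|$ denotes the supremum norm on that interval. A property holds for *every small past* if it holds for all pasts whose states and inputs stay in some fixed neighborhood of zero. The following classical criterion is used throughout.

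**Lemma 1.** *Let $\dot\xi=\mathcal H(\xi)$, with $\mathcal H$ continuous and $\mathcal H(0)=0$. The origin is asymptotically stable if and only if every small past is zero. The same holds for periodic systems, with pasts ending at any phase.*

*Proof.* By Kurzweil's theorem [15], an asymptotically stable origin has a smooth Lyapunov function with negative definite derivative. Attraction is therefore uniform, and small pasts vanish.

If the origin is unstable, solutions starting arbitrarily near it reach the boundary of a fixed small ball. Shift time so that each first does so at $t=0$, and extend each to the left by a constant. The Arzelà–Ascoli theorem gives a limit, which is a nonzero small past. If a solution stays small but does not converge to zero, its time shifts give a nonzero small past in the same way. In the periodic case, pass also to a subsequence along which the phases converge. ∎

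## III. State Estimator

The input is generated by a chain of integrators,
$$u=u_0,\qquad \dot u_i=u_{i+1}\ \ (0\le i<d-1),\qquad \dot u_{d-1}=\nu .\tag{4}$$
In Sections III, V, and VI-A, the subscript on $u_i\in\mathbb R^m$ refers to this chain. Let $\mathbf u=(u_0,\dots,u_{d-1})$. The vector $(y,\dot y,\dots,y^{(d)})$ is a function $Y_d(x,\mathbf u)$ that is analytic in $x$ and polynomial in $\mathbf u$.

### A. Informative inputs

Two standard tools are needed. By Frisch's theorem [16], the ring of functions analytic near a compact semianalytic set is Noetherian. Any family of analytic equations on such a set is therefore equivalent to a finite subfamily. Also, bounded subanalytic sets are closed under projection and closure, obey the fiber dimension formula, and admit finite stratifications into analytic manifolds as well as finite triangulations [17].

The next lemma is a finite-order form of Sussmann's universal input theorem [11], and the proof follows his dimension count.

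**Lemma 2.** *Let $\mathcal N$ be a closed ball near which the plant is analytic. There exist $d\ge2$ and a compact subanalytic set $\mathcal B\subset[-1,1]^{md}$, with $0\in\mathcal B$ and $\dim\mathcal B<md$, such that for $x,x'\in\mathcal N$ and $\mathbf u\in[-1,1]^{md}\setminus\mathcal B$,*
$$Y_d(x,\mathbf u)=Y_d(x',\mathbf u)\ \Longrightarrow\ x\sim x'.$$

*Proof.* Fix $j\ge0$, a jet $\mathbf u\in[-1,1]^{mj}$, and a pair $x\not\sim x'$. Polynomial inputs with initial jet $\mathbf u$ are dense in $L^1$ on a bounded interval, so one of them separates the pair. The resulting outputs are analytic in time. Hence some finite extension of $\mathbf u$ gives different output jets.

The statement that no extension of a given length separates the pair is a system of analytic equations in $(x,x',\mathbf u)$. By Frisch's theorem, one length $j'>j$ suffices for all triples with $x\not\sim x'$. Iterating gives lengths $0=j_0<j_1<\dots<j_{2n+1}=:d$, and $d\ge2$ can be arranged.

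For a fixed pair $x\not\sim x'$, let $\mathcal A_i\subset[-1,1]^{mj_i}$ be the set of jets that fail to separate it. This set projects into $\mathcal A_{i-1}$, and each fiber lies in a proper algebraic set. Thus $\dim\mathcal A_i\le mj_i-i$. The nonseparating triples of length $d$ with $x\not\sim x'$ therefore form a bounded semianalytic set of dimension at most $2n+md-(2n+1)$. Let $\mathcal B$ be the closure of its projection to the jet space, together with the origin. ∎

An input whose jet stays in $\mathcal B$ must have extra regularity.

**Lemma 3.** *Let $\mathbf u$ be a Lipschitz solution of (4) that lies in $\mathcal B$ on an interval. On some subinterval there are Lipschitz functions $a(t)\in\mathbb R^m\setminus\{0\}$ and $\ell(t)\in\mathbb R$ such that $a^{\mathrm T}\nu=\ell$ almost everywhere.*

*Proof.* Stratify $\mathcal B$ and choose a time at which the curve lies in a stratum of the largest dimension that it visits. Near that time it stays in this stratum. An arc of the curve thus lies in the zero set of a smooth function with nonzero gradient.

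Among all smooth functions $p$ that vanish on some arc, let $j$ be the largest index for which $\partial p/\partial u_j$ can be nonzero at a point of that arc. Fix such a function and shorten the arc so that this derivative never vanishes.

Suppose that $j<d-1$, and set $\mathcal D\tilde p=\sum_{i\le j}(\partial\tilde p/\partial u_i)u_{i+1}$. If $\tilde p$ vanishes on the arc, then so does $\mathcal D\tilde p$, by the chain rule and the maximality of $j$. This applies to $p$ and to the components of $\partial p/\partial u_{j+1}$. On the arc,
$$\frac{\partial(\mathcal Dp)}{\partial u_{j+1}}=\frac{\partial p}{\partial u_j}+\mathcal D\frac{\partial p}{\partial u_{j+1}}=\frac{\partial p}{\partial u_j}\ne0,$$
which contradicts maximality. Hence $j=d-1$. Differentiating $p(\mathbf u(t))=0$ gives the claim with $a^{\mathrm T}=\partial p/\partial u_{d-1}$. ∎

### B. Information filter

Suppose that $\mathcal N$ is centered at the origin and that distinct points of $\mathcal N$ are distinguishable. Lemma 6 will reduce the general problem to this case.

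Let $\chi(\mathbf u)=\operatorname{dist}(\mathbf u,\mathcal B)$. On the compact set $\mathcal N\times[-1,1]^{md}$, the function $\chi(\mathbf u)x$ is constant on the fibers of $(x,\mathbf u)\mapsto(\mathbf u,Y_d(x,\mathbf u))$. It therefore descends to a continuous function on the image. Tietze's theorem gives a continuous $\Phi$ with
$$\Phi\big(\mathbf u,Y_d(x,\mathbf u)\big)=\chi(\mathbf u)x .$$

Let $\tilde F(x,u)=F(\operatorname{proj}_{\mathcal N}x,u)$. Let $L$ be its Lipschitz constant in $x$ for $u\in[-1,1]^m$, and let $\mu=L+1$. The estimator is modeled on an information filter with forgetting:
$$\dot\sigma=-\mu\sigma+\chi(\mathbf u),\qquad \dot b=-\mu b+\Phi(\mathbf u,Y_d)+\sigma\tilde F(b/\sigma,u_0).\tag{5}$$
The last term is set to zero at $\sigma=0$. It is continuous because $\tilde F$ is bounded in $x$.

**Lemma 4.** *On every bounded past of (1), (4), and (5) with $(x,\mathbf u)\in\mathcal N\times[-1,1]^{md}$,*
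$$\sigma(t)=\int_{-\infty}^te^{\mu(\tau-t)}\chi(\mathbf u(\tau))\,d\tau,\qquad b=\sigma x .$$

*Proof.* The integral is the only bounded solution of the first equation. The error $e=b-\sigma x$ satisfies $|\dot e+\mu e|\le L|e|$. Thus $|e(t)|\le e^{-(t-\tau)}|e(\tau)|$, and the claim follows as $\tau\to-\infty$. ∎

### C. Output differentiation

The filter uses derivatives of $y$. Exact differentiators such as [18] are discontinuous. A continuous substitute is the following cascade, applied to each component of $y$:
$$w_0=y,\qquad w_i=\phi_i(w_{i-1}-z_i),\qquad \dot z_i=w_i,\qquad 1\le i\le d.\tag{6}$$
Its error can be made smaller than any prescribed function of the signal size.

**Lemma 5.** *Let $\gamma:(0,1]\to(0,1]$ be nondecreasing. There are odd increasing homeomorphisms $\phi_i$ of $\mathbb R$ with the following property. For every $M\in(0,1]$, every bounded past of (6) with $\|y^{(i)}\|\le M$ for $1\le i\le d+1$ satisfies $\|w_i-y^{(i)}\|\le\gamma(M)$ for $1\le i\le d$.*

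*Proof.* Consider one stage, $\dot z=w=\phi(p+\Delta-z)$, where $p-z$ is bounded and $|\dot p|,|\ddot p|\le M$. Choose $\psi=\phi^{-1}$ with $\psi(M)<\gamma(M)^2/64$ on $(0,1]$. Define the positive nondecreasing function
$$\gamma'(M)=\min\Big\{\psi(M),\ \tfrac12\min_{|v|\le2}\big[\psi(v+\gamma(M)/2)-\psi(v)\big]\Big\}.$$
The claim is that $\|\Delta\|\le\gamma'$ implies $\|w-\dot p\|\le\gamma$, where the argument $M$ is omitted.

The variable $e=p-z$ satisfies $\dot e=\dot p-\phi(e+\Delta)$. If $|e|$ ever exceeded $\psi(M)+\gamma'$, it would grow without bound in backward time. Hence $|e|\le2\psi(M)$.

Fix $t$ and let $v=\dot p(t)$. On $[t-\gamma/4,t]$, the inequality $e\ge\psi(v+\gamma/2)+\gamma'$ implies $\dot e\le-\gamma/4$. If this inequality held at time $t$, it would hold on the whole interval. Then $e$ would change by at least $\gamma^2/16>4\psi(M)$, which is impossible. Therefore
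$$e(t)+\Delta(t)<\psi(v+\gamma/2)+2\gamma'\le\psi(v+\gamma),$$
so $w(t)\le v+\gamma$. The lower bound is symmetric.

Design stage $d$ first. Then design each preceding stage with $\gamma$ replaced by $\min\{\gamma,\gamma'\}$. The first stage has $\Delta=0$, and the lemma follows by induction. ∎

## IV. Detectability and Degree Conditions

Near the origin, define the equilibrium set and the *steady set*
$$E=\{(x,u):F(x,u)=0\},\qquad S=\{(x,u):L^j_{F(\cdot,u)}h(x)=0\ \text{ for all }j\ge1\}.$$
Since $[A\ B]$ has full row rank, $E$ is an analytic manifold of dimension $m$. A pair belongs to $S$ when the constant input $u$ produces a constant output from $x$. Thus $E\subset S$, but $S$ also contains motions that the sensor does not register.

The two conditions are as follows.

**(Z)** Every small past of $\dot x=f(x)$ along which $h(x)\equiv0$ is zero.

**(D)** For some $l\ge0$ there is a continuous map $\Psi(u,y,\eta)\in\mathbb R^{m+l}$, defined near the origin of $\mathbb R^{m+q+l}$, such that:

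- for small $(x,u)\in S$ and small $\eta$, $\Psi(u,h(x),\eta)=0$ if and only if $(u,h(x),\eta)=0$;
- the map $(x,u,\eta)\mapsto\Psi(u,h(x),\eta)$ on $E\times\mathbb R^l$ has an isolated zero of Brouwer degree $\pm1$ at the origin.

Condition (Z) is local zero-state detectability, written in the form of Lemma 1, and its necessity is known [4], [10]. Condition (D) is static. It concerns only the way in which $E$ and $S$ are mapped into input-output space.

**Theorem 1.** *Under Assumption 1, the existence of a stabilizer implies (Z) and (D). The existence of a periodic stabilizer implies (Z).*

*Proof.* A past with zero input and zero output, together with $\eta=0$, is a closed-loop past. Lemma 1 gives (Z).

For (D), take $\Psi=(k(\eta,y)-u,\ G(\eta,y))$. Suppose that $\Psi$ vanishes at a small point with $(x,u)\in S$. The motion from $x$ under the constant input $u$, with $\eta$ held constant, is then a closed-loop solution. It stays small and converges to the origin. Hence $\eta=0$, $y=0$, and $u=k(0,0)=0$.

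An asymptotically stable zero of a vector field has degree $\pm1$ [19]. This extends to continuous fields by a linear homotopy to the negative gradient of Kurzweil's Lyapunov function. Let
$$\Theta(x,u,\eta)=\big(F(x,u),\Psi(u,h(x),\eta)\big).$$
In the coordinates $(x,w,\eta)$ with $w=k-u$, this map is $(F(x,k-w),w,G)$. The homotopy $(F(x,k-tw),w,G)$, $0\le t\le1$, vanishes only at the origin, so $\Theta$ has degree $\pm1$.

Now complete $F$ to a chart $(F,e)$ of the $(x,u)$ space, so that $e$ is a coordinate on $E$. Scaling the coordinate $F$ to zero inside $\Psi$ creates no new zeros of $\Theta$. The degree of $\Theta$ therefore equals, up to sign, that of $\Psi$ on $E\times\mathbb R^l$. ∎

Let $\Sigma_\delta=\{(u,h(x)):(x,u)\in S,\ |(x,u)|\le\delta\}$. This set is compact and subanalytic.

**Proposition 1.** *Suppose that Assumption 1 and (Z) hold.*

*(a) If $(A,C)$ has no unobservable eigenvalue on the imaginary axis, then (D) holds.*

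*(b) If $m=1$, then (D) holds if and only if, for all small $\delta$, the two branches of $E\setminus\{0\}$ are mapped into different connected components of $\Sigma_\delta\setminus\{0\}$.*

*Proof.* (a) Choose $L_0$ so that $A-L_0C$ has no imaginary eigenvalue. For small constants $(u,y)$, the system
$$\dot x=F(x,u)-L_0(h(x)-y)$$
then has exactly one small solution defined for all time. It is an equilibrium $\bar x(u,y)$ that depends continuously on $(u,y)$.

By (Z) and the limit argument of Lemma 1, the motion from a sufficiently small $(x,u)\in S$ stays small. Its limit set contains a complete solution with the same $(u,y)$, which must be $\bar x(u,y)$. Thus $(\bar x(u,y),u)\in E$ and $h(\bar x(u,y))=y$. Let $\Psi(u,y)$ be the orthogonal projection of $(\bar x(u,y),u)$ onto $T_0E\cong\mathbb R^m$. This projection is a chart of $E$, so (D) holds with $l=0$.

(b) If the branches are separated, set $\Psi=|(u,y)|$ on the component containing the first branch and $\Psi=-|(u,y)|$ on the finitely many others. A continuous extension satisfies (D) with $l=0$.

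Conversely, suppose that (D) holds on $\Sigma_{\delta_0}\times\{|\eta|\le\delta_0\}$, and that the branches are joined in $\Sigma_\delta\setminus\{0\}$ for arbitrarily small $\delta$. For small $\delta$, the set $\Sigma_\delta$ lies in a contractible neighborhood of $0$ in $\Sigma_{\delta_0}$. The image of a short arc of $E$ through the origin is then homotopic in $\Sigma_{\delta_0}$, with fixed endpoints, to a path that avoids $0$. Composing with $\Psi$ gives a homotopy of maps on $[-1,1]\times\{|\eta|\le\delta_0\}$ with no zeros on the boundary. The first map has degree $\pm1$ and the last has no zeros, a contradiction. ∎

The next lemma removes the need for an observability assumption.

**Lemma 6.** *Suppose that Assumption 1 and (Z) hold. There is a reduced plant of the form (1), satisfying Assumption 1 and (Z), whose distinct small states are distinguishable. Every stabilizer or periodic stabilizer of the reduced plant is one for (1). If (1) satisfies (D), so does the reduced plant.*

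*Proof.* By Nagano's theorem [20], the Lie algebra generated by $f$ and the columns of $g$ has an analytic integral manifold $\mathcal M$ through the origin. On $\mathcal M$, the differentials of $h$ and its iterated Lie derivatives span a codistribution of constant rank [14]. Hence there are local coordinates $(\xi_1,\xi_2,\xi_3)$ with $\mathcal M=\{\xi_3=0\}$ such that, on $\mathcal M$,
$$\dot\xi_1=\bar F(\xi_1,u),\qquad \dot\xi_2=F_2(\xi_1,\xi_2,u),\qquad y=\bar h(\xi_1).$$
The components of $\xi_1$ are chosen, up to constants, among these Lie derivatives. The reduced plant is the $\xi_1$ system, and its distinct states are distinguishable. Its linearization is stabilizable, because $T_0\mathcal M$ is $A$-invariant and contains the range of $B$.

Invariance of $\mathcal M$ gives $\dot\xi_3=A_3(x,u)\xi_3$. The eigenvalues of $A_3(0,0)$ are uncontrollable, so this matrix is Hurwitz. Every small past therefore lies in $\mathcal M$. In particular, so does every small equilibrium.

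By (Z) and Lemma 1, the origin of $\dot\xi_2=F_2(0,\xi_2,0)$ is asymptotically stable. Given a small past $(\xi_1,u)$, the solutions with $\xi_2(-j)=0$ thus stay small. A subsequential limit as $j\to\infty$ lifts $(\xi_1,u)$ to a small past of (1). This proves (Z) for the reduced plant.

Now apply a stabilizer of the reduced plant to (1). A small closed-loop past lies in $\mathcal M$ and projects to the zero past. It has $\eta=0$, $u=0$, and $y=0$, so it is zero by (Z). Lemma 1 gives asymptotic stability.

Finally, a steady pair $(\xi_1,u)$ of the reduced plant lifts to $((\xi_1,0,0),u)\in S$, so the first part of (D) holds with the same $\Psi$. The map on $E\times\mathbb R^l$ factors through the corresponding map on $\bar E\times\mathbb R^l$, where $\bar E$ is the reduced equilibrium manifold. Both factors have isolated zeros by (Z). Their degrees are integers with product $\pm1$, so each is $\pm1$. ∎

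## V. Control Design

Suppose that Assumption 1, (Z), and (D) hold. Replace the plant by the reduced plant of Lemma 6. Treat the variable $\eta$ in (D) as $l$ additional inputs with no effect on the plant, so that (D) holds with $l=0$. Apply Section III to the resulting system.

The map $\Psi$ may be taken to be $C^1$. To see this, approximate it away from the origin by a smooth map, with error at most $\frac12(|\Psi|+\operatorname{dist}(\cdot,\Sigma_\delta))$. Then multiply by a positive radial function that decays fast enough at the origin. Both steps preserve (D).

Let $X=(x,\mathbf u)$, and identify $(x,u)$ with $(x,u,0,\dots,0)$, so that $E$ and $S$ lie in the $X$ space. Let $\mathcal X\subset\mathcal N\times[-1,1]^{md}$ be a closed ball about the origin, small enough for (Z), (D), and the local constructions below to hold on it.

### A. Interpolation between two policies

The linearization of (1) and (4) is stabilizable, so it has a stabilizing feedback $\nu=KX$. The closed-loop matrix is nonsingular, so $KX$ restricts to a local diffeomorphism on $E$. After changing the sign of one component of $\Psi$ if necessary, $KX$ and $\Psi$ have the same degree on $E$.

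By Hopf's degree theorem, the two maps are joined on the punctured ball $E\setminus\{0\}$ by a $C^1$ homotopy $H^E_s$ with no zeros. Rescale it to have length $(1-s)|\Psi|+s|KX|$, so that it tends to zero at the origin.

To extend it, take coordinates $(e,e^\perp)$ in which $E=\{e^\perp=0\}$. Regard $H_s^E-(1-s)\Psi-sKX$, evaluated on $E$, as a function of $(s,e)$. Multiply it by a smooth cutoff in $|e^\perp|^2/|e|^2$, and add $(1-s)\Psi+sKX$. The result is a continuous map $H$ on $[0,1]\times\mathcal X$, of class $C^1$ where $X\ne0$, with
$$H_0(X)=\Psi(u_0,h(x)),\quad H_1(X)=KX,\quad H_s(0)=0,\quad H_s\ne0\ \text{ on }E\setminus\{0\}.\tag{7}$$
The policy $H_0$ needs no state estimate, and the policy $H_1$ is stabilizing.

### B. Norm estimate

Define
$$\dot r=-r+|u_0|^2+|y|^2 .\tag{8}$$
On a bounded past, $r(t)=\int_{-\infty}^te^{\tau-t}(|u_0|^2+|y|^2)d\tau$. If $X\in\mathcal X$ and $r(t)=0$, then $X$ vanishes up to time $t$, by (Z).

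The pasts with $X\in\mathcal X$ and $|\nu|\le1$ are compact under locally uniform convergence. Hence there is a continuous nondecreasing function $\varphi$, with $\varphi(0)=0$ and bounded by the radius of $\mathcal X$, such that all these pasts satisfy
$$|X(t)|\le\varphi(r(t)).\tag{9}$$
They also satisfy $|\dot r|\le\bar r:=\max_{\mathcal X}(|u_0|^2+|h(x)|^2)$.

### C. Probing without a clock

Let $W_\alpha(z)=\sum_{j\ge0}2^{-j\alpha}\cos(2^j\pi z)$ for $0<\alpha<1$. Hardy [21] proved that, at every point, the increment of $W_\alpha$ over a step $\tau$ is $O(|\tau|^\alpha)$ but not $o(|\tau|^\alpha)$.

**Lemma 7.** *Let $\alpha_1,\dots,\alpha_N\in(\frac12,1)$ be distinct. Let the functions $z_i$ have Lipschitz derivatives, and let the functions $c_i$ be differentiable at $t$. If $\sum_ic_iW_{\alpha_i}(z_i)$ is differentiable at $t$, then $c_i(t)\dot z_i(t)=0$ for all $i$.*

*Proof.* A term with $c_i(t)=0$ has increment $O(|\tau|)$. So does a term with $\dot z_i(t)=0$, since $2\alpha_i>1$. If other terms exist, take the one with the least exponent $\alpha$. Its increment is not $o(|\tau|^\alpha)$, because its $z_i$ is a local diffeomorphism. All remaining increments are $o(|\tau|^\alpha)$, so the sum is not differentiable. ∎

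Let $\zeta=(u_0,y,r)$. Define $D_1(\zeta),D_2(x)\in\mathbb R^m$ by
$$(D_1)_i=c_0\sum_jW_{\alpha_{ij}}(\zeta_j),\qquad (D_2)_i=c_0\sum_jW_{\alpha'_{ij}}(x_j).$$
All the exponents are distinct and lie in $(\frac12,1)$, and $c_0>0$ is small enough that $|D_1|+|D_2|\le1$.

Choose a smooth function $\epsilon$ on $(0,\infty)$ with $0<\epsilon(r)\le r$ such that
$$\epsilon\big(|u_0|^2+|h(x)|^2\big)<|H_s(X)|\tag{10}$$
whenever $X\in\mathcal X$, $(u_0,h(x))\ne0$, and $(s,X)\in(\{0\}\times S)\cup([0,1]\times E)$. This is possible by (D) and (7). Indeed, when the argument of $\epsilon$ is confined to a compact subinterval of $(0,\infty)$, these pairs form a compact set on which $H$ has no zero. Set $\epsilon(r)=0$ for $r\le0$.

The ideal control is
$$\nu^\circ(X,r,s)=H_s(X)+\epsilon(r)\big(D_1(\zeta)+sD_2(x)\big).\tag{11}$$

### D. Control law

Let $\{\beta_j\}_{j\in\mathbb Z}$ be a smooth partition of unity on $(0,\infty)$, with $\beta_j$ supported in $[2^{j-1},2^{j+1}]$. Let $\theta_j>0$ be thresholds, to be selected in Section VI. For $r>0$ and $\sigma>0$, define
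$$s=\sum_j\beta_j(r)\min\{1,\sigma/\theta_j\},\qquad \hat X=(\hat x,\hat{\mathbf u})=\operatorname{sat}_{\varphi(r)}(b/\sigma,\mathbf u),\tag{12}$$
where $\operatorname{sat}_\varrho$ is the projection onto the ball of radius $\varrho$. Otherwise set $s=0$ and $\hat X=0$. The control law is
$$\nu=\Psi(u_0,y)+H_s(\hat X)-H_0(\hat X)+\epsilon(r)\big(D_1(\zeta)+sD_2(\hat x)\big).\tag{13}$$

This law is continuous. As $\sigma\to0$ near a positive value of $r$, one has $s\to0$, and the terms involving $\hat X$ vanish uniformly. As $r\to0$, both $\hat X$ and $\epsilon(r)$ tend to zero. The law also vanishes at the origin.

## VI. Stability Analysis

### A. Local stabilization

The analysis rests on an excitation bound that does not depend on the thresholds. Let
$$I_j=[2^{j-2},2^{j+2}],\qquad \tau_j=2^{j-2}/\bar r,\qquad \kappa_j=\mu+\bar r\max_{I_j}\sum_i|\beta_i'| .$$
Let $\mathcal T_j$ be the set of triples $(X,r,s)$ on $[-\tau_j,0]$, with values in $\mathcal X\times I_j\times[0,1]$, such that:

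- $s(t)+\kappa_jt$ is nondecreasing;
- $(X,r)$ is an absolutely continuous solution of (1), (4), and (8) with $\nu=\nu^\circ(X,r,s)$.

**Lemma 8.** *For each $j$ there is $\theta_j>0$ such that $\int_{-\tau_j}^0e^{\mu t}\chi(\mathbf u(t))\,dt\ge\theta_j$ on $\mathcal T_j$.*

*Proof.* By the theorems of Helly and Arzelà–Ascoli, every sequence in $\mathcal T_j$ has a subsequence along which $s$ converges pointwise and $(X,r)$ converges uniformly. The limit lies in $\mathcal T_j$ by dominated convergence. It therefore suffices to show that no element of $\mathcal T_j$ has $\mathbf u(t)\in\mathcal B$ for all $t$.

Suppose that one does. Take $s$ to be right-continuous, which changes it at only countably many times. Lemma 3 gives an open subinterval on which $a^{\mathrm T}\nu=\ell$. By right-continuity, this identity holds at every point of the subinterval. Shorten the subinterval so that $X$ is either nowhere zero or identically zero on it.

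At almost every time in this subinterval, $a$, $\ell$, $s$, and $H_s(X)$ are differentiable. By (11), so is
$$\epsilon(r)\,a^{\mathrm T}\big(D_1(\zeta)+sD_2(x)\big).$$
Since $d\ge2$, the derivatives of $\zeta$ and $x$ are Lipschitz. Since $a\ne0$ and $\epsilon(r)>0$, Lemma 7 gives
$$\dot\zeta=0\quad\text{and}\quad s\dot x=0\quad\text{almost everywhere.}\tag{14}$$

Thus $u_0$, $y$, and $r$ are constant on the subinterval. It follows that $X\in S$, that $\nu=0$, and that $|u_0|^2+|y|^2=r>0$. By (14), at almost every time either $s=0$ or $X\in E$. In both cases (10) and (11) give $\nu\ne0$, a contradiction. ∎

These constants $\theta_j$ are the thresholds in (12). There is no circularity, because $\mathcal T_j$ was defined without them.

**Theorem 2.** *Under Assumption 1, the plant (1) has a stabilizer if and only if (Z) and (D) hold. It has a periodic stabilizer if and only if (Z) holds.*

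*Proof.* Necessity is Theorem 1. Sufficiency is proved in three steps.

*Step 1: exact output derivatives.* Consider the loop formed by (1), (4), (5), (8), and (13), with state $\xi=(X,r,\sigma,b)$. Take a small past. By Lemma 4 and (9), $\hat X=X$ whenever $r>0$ and $\sigma>0$. If $\sigma=0$, then $s=0$. Thus $\nu=\nu^\circ(X,r,s)$ whenever $r>0$.

Suppose that $\beta_j(r(t))>0$. Since $|\dot r|\le\bar r$, the variable $r$ stays in $I_j$ on $[t-\tau_j,t]$. Since $\dot\sigma\ge-\mu\sigma$, each function $\min\{1,\sigma/\theta_i\}$ has derivative at least $-\mu$ almost everywhere. Hence $\dot s\ge-\kappa_j$ almost everywhere on that interval.

This segment of the past therefore belongs to $\mathcal T_j$ after a time shift. Lemmas 4 and 8 give $\sigma(t)\ge\theta_j$. As this holds for every $j$ with $\beta_j(r(t))>0$, it follows that $s=1$ whenever $r>0$.

Consequently, $|\nu-KX|\le\epsilon(r)\le r$ when $r>0$. When $r=0$, both $X$ and $\nu$ vanish. Moreover, $r\le c\|X\|^2$ for some constant $c$. Since $K$ stabilizes the linearization, variation of constants gives
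$$\|X\|\le c'\big(\|\nu-KX\|+\|X\|^2\big)\le c''\|X\|^2 .$$
A sufficiently small past thus has $X=0$, and then $r$, $\sigma$, and $b$ vanish too. Fix a closed ball $\mathcal W$ about $\xi=0$ that contains no nonzero past.

*Step 2: estimated output derivatives.* Add a continuous error $e$ to the argument $Y_d$ in (5), and measure it componentwise. For $\varrho>0$, let $\gamma_0(\varrho)$ be the infimum of $\min\{1,\|e\|\}$ over all perturbed pasts in $\mathcal W$ with $\|\xi\|\ge\varrho$. Set $\gamma_0(\varrho)=1$ if there are none.

The function $\gamma_0$ is nondecreasing. It is also positive. Otherwise, shifting a sequence of such pasts so that $|\xi(0)|\ge\varrho/2$ and passing to a limit would give a nonzero unperturbed past in $\mathcal W$.

The derivatives $y^{(i)}$, $1\le i\le d+1$, are continuous functions of $\xi$ that vanish at zero and do not involve $e$. They are therefore bounded by $\omega(\|\xi\|)$ for some increasing homeomorphism $\omega$ of $[0,\infty)$. Apply Lemma 5 with $\gamma=\frac12\gamma_0\circ\omega^{-1}$, and replace $Y_d$ in (5) by $(w_0,\dots,w_d)$ from (6). The controller now has the form (2), with state $(\mathbf u,r,\sigma,b,z)$.

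A small past of this loop with $\xi\not\equiv0$ would have $\|e\|\le\frac12\gamma_0(\|\xi\|)$, contrary to the definition of $\gamma_0$. Hence $\xi=0$ and $y=0$. Then (6) forces $z_1,\dots,z_d$ to vanish in turn. Lemma 1 gives asymptotic stability.

*Step 3: periodic controllers.* Assume only (Z). Use Lemma 6 and the same design with
$$\Psi=0,\qquad H_s=sKX,\qquad \epsilon(r)=\max\{r,0\},\qquad \zeta=(u_0,y,r,\cos t,\sin t).$$
Include all phases in $\mathcal T_j$, which preserves compactness. Since $\dot\zeta$ never vanishes, (14) is already a contradiction, so Lemma 8 holds without (D). Steps 1 and 2 are unchanged. ∎

**Corollary 1.** *Under Assumption 1, if no unobservable eigenvalue of $(A,C)$ lies on the imaginary axis, then a stabilizer exists if and only if (Z) holds.*

This follows from Theorem 2 and Proposition 1(a). Unobservable eigenvalues in the open right half-plane are allowed.

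**Remark 1.** The closed loop has a smooth strict Lyapunov function [15], so small disturbances and small measurement errors produce small ultimate bounds. The same function shows that $G$ may be replaced by a sufficiently close approximation that is $C^\infty$ away from $(\eta,y)=0$. Nowhere differentiable functions are thus needed only in the proof. Smoothness at the origin cannot be required, as Section VII-A shows.

### B. Recovery of the optimal cost

Let $V^*$ be the value function of (3). The following assumption is used only in this subsection.

**Assumption 2.** The functions $f,g,h$ are analytic on $\mathbb R^n$. On an open set $\Omega\ni0$, the function $V^*$ has a locally Lipschitz gradient and solves the Hamilton–Jacobi–Bellman (HJB) equation. The policy
$$u^*(x)=-\bar\lambda\tanh\Big(\tfrac1{2\bar\lambda}R^{-1}g(x)^{\mathrm T}\nabla V^*(x)\Big)$$
leaves $\Omega$ forward invariant and makes the origin asymptotically stable, with all of $\Omega$ attracted to it.

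The optimal cost is called *recoverable* if, for every compact $\mathcal K\subset\Omega$ and every $\delta>0$, there are a stabilizer obeying the input constraint and an initial state $\eta_0$ with the following property. Every closed-loop solution starting in $\mathcal K\times\{\eta_0\}$ converges to the origin and has cost at most $V^*(x(0))+\delta$.

**Theorem 3.** *Under Assumptions 1 and 2, the optimal cost is recoverable if and only if (Z) and (D) hold and*
$$x,x'\in\Omega,\quad x\sim x'\quad\Longrightarrow\quad u^*(x)=u^*(x').\tag{15}$$

*Proof. Necessity.* Theorem 1 gives (Z) and (D). Suppose that $x\sim x'$ and $u^*(x)\ne u^*(x')$. On a short interval $[0,T]$, all constrained trajectories from these two points stay in $\Omega$, and the values of $u^*$ along them stay a fixed distance apart.

The HJB equation, the strong convexity of $U$, and dynamic programming give
$$J-V^*(x(0))\ge c\int_0^T|u-u^*(x(t))|^2dt$$
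for some $c>0$. Any controller admits solutions from $(x,\eta_0)$ and $(x',\eta_0)$ with the same input on $[0,T]$. One of the two excess costs is therefore bounded below by a positive constant that does not depend on the controller.

*Sufficiency.* Apply Lemma 2 to a ball containing $\mathcal K$. Choose a polynomial input $p$ whose initial jet lies in $[-1,1]^{md}\setminus\mathcal B$ and whose initial value lies strictly inside the constraint.

For small $\tau$, define the nominal control as $p(t)$ on $[0,\tau]$ and $u^*(x)$ after $2\tau$, with a linear interpolation between these two laws on $[\tau,2\tau]$. Let $v(t,x_0)$ be the resulting input from $x_0\in\mathcal K$. It is continuous and obeys the constraint. The nominal states and inputs converge to zero uniformly, and the cost is at most $V^*(x_0)+\delta$ if $\tau$ is small enough. By (15) and the invariance of $\sim$, indistinguishable initial states have the same nominal input.

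Consider the moments $M_i(x_0)=\int_0^\tau t^i(\tau-t)y(t)\,dt$ of the output under $p$. They are analytic in $x_0$. If all of them agree at two states, then the outputs agree, so the states are indistinguishable. By Frisch's theorem, a finite vector $M(x_0)$ of moments already has this property. Hence $v$ is a continuous function of $(t,M(x_0))$.

Let $\mathcal P$ be a closed ball containing $M(\mathcal K)$. Tietze's theorem gives a continuous $\tilde v$ on $[0,1]\times\mathcal P$ such that
$$\tilde v(e^{-t},M(x_0))=v(t,x_0),\qquad \tilde v(0,\cdot)=0,\qquad \tilde v(e^{-t},\cdot)=p(t)\ \text{ for }0\le t\le\tau.$$
Introduce the controller states
$$\dot c=-c,\qquad \dot w_i=-w_i+c\,t^i\max\{\tau-t,0\}\,y,\qquad t:=-\ln c,$$
with the forcing set to zero for $c\le0$. Define $u_{\rm ff}=\tilde v(\min\{c,1\},\operatorname{proj}_{\mathcal P}(w/c))$ for $c>0$, and $u_{\rm ff}=0$ otherwise. This function is continuous.

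Choose a continuous function $\varrho(c)\ge0$, zero for $c\le0$, such that $|y(t)|<\varrho(e^{-t})$ on all nominal trajectories. Let $(G,k)$ be a stabilizer from Theorem 2, extended continuously to the whole space, and set
$$\pi=(\eta,y)-\operatorname{sat}_{\varrho(c)}(\eta,y),\qquad \dot\eta=G(\pi),\qquad u=u_{\rm ff}+k(\pi),$$
with $u$ clipped to the constraint.

Every small past of this loop has $c=0$ and $w=0$. It is then a past of the loop with $(G,k)$, so it is zero. By Lemma 1, the combined controller is a stabilizer.

Start it at $(c,w,\eta)=(1,0,0)$. While $|(\eta,y)|<\varrho(c)$, one has $\pi=0$ and $\eta=0$, and the input is the nominal one, because $w/c=M(x_0)$ after time $\tau$. By the choice of $\varrho$, this inequality never fails. The solution therefore converges to the origin with the nominal cost. ∎

**Remark 2.** The sufficiency proof uses optimality only to bound the cost. Suppose that distinct states are distinguishable and that some locally Lipschitz constrained state feedback, zero at the origin, stabilizes the plant on $\Omega$. Then (Z) and (D) are necessary and sufficient for time-invariant output feedback stabilization from every compact subset of $\Omega$, with a prescribed initial controller state.

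## VII. Examples

Both examples have linear measurements and undetectable linearizations, so neither admits an exponentially convergent observer of the kind sought in [1].

### A. An unstable mode that is invisible to the linearization

Consider
$$\dot x_1=-x_1+x_2^2,\qquad \dot x_2=x_2+u,\qquad y=x_1 .$$
The eigenvalue $1$ is unobservable, so it remains in the closed-loop linearization under every $C^1$ controller. No such controller is stabilizing.

However, $y\equiv0$ implies $x\equiv0$, and $A$ has no imaginary eigenvalue. Corollary 1 gives a continuous time-invariant stabilizer. Since $L_gL_fh=2x_2$, distinct states are distinguishable. The optimal cost is therefore recoverable for every cost satisfying Assumption 2.

### B. An obstruction that the equilibria do not show

Consider a mass attached by a spring to a positioner, with a filtered energy measurement:
$$\begin{aligned}
\dot x_1&=-x_1+u, & \dot x_2&=x_3,\\
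\dot x_3&=x_1-x_2, & \dot x_4&=-x_4+(x_2-\vartheta x_1)^2+x_3^2,\qquad y=x_4,
\end{aligned}$$
where $\vartheta\in\{0,1\}$. The linearization is stabilizable and does not depend on $\vartheta$. In both cases, zero input and zero output force $x=0$, so (Z) holds and a periodic stabilizer exists.

Let $\vartheta=1$, and write $P=h+L_fh$. Then
$$L_gP=2(x_1-x_2),\qquad L_f(x_2-x_1)=x_1+x_3,\qquad L_f(x_1+x_3)=-x_2,$$
so distinct states are distinguishable. The equilibria are $x=(u,u,0,0)$, and each is determined by its input. Moreover, $\det A=1$, so the uncontrolled field already has the degree of an asymptotically stable one. A degree test on the equilibria alone finds no obstruction.

Nevertheless, the mass can oscillate with any constant energy about $x_1=u$. Thus $\Sigma_\delta$ contains all small pairs $(u,y)$ with $y\ge0$. The two branches $\{u>0,\ y=0\}$ and $\{u<0,\ y=0\}$ are joined through this half-plane. By Proposition 1(b) and Theorem 1, no time-invariant stabilizer of any order exists.

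Now let $\vartheta=0$. A constant output forces $x_1x_3\equiv0$. By analyticity, either $x_1\equiv0$ and $u=0$, or the state is an equilibrium. Hence $\Sigma_\delta\subset\{u=0\}\cup\{y=u^2\}$. Removing the origin separates the two halves of the parabola, so a time-invariant stabilizer exists.

## VIII. Conclusion

For analytic control-affine plants with a stabilizable linearization, local stabilization by continuous time-invariant output feedback has been characterized by zero-state detectability and a degree condition. The degree condition is exactly what a periodic clock removes. Under Assumption 2, the optimal cost can also be approached exactly when, in addition, the optimal policy agrees on indistinguishable states.

The results establish existence for a known model and do not address learning of the value function. The controller order and the thresholds come from Noetherian and compactness arguments, and no convergence rate is obtained. The cost bound in Theorem 3 assumes the prescribed initial controller state and noise-free measurements. Quantitative designs, nonanalytic plants, and plants whose linearization is not stabilizable are not covered.
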